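\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Prob}{\mathbb{P}}

\title{Characterizing the global communication needed by Krylov subspace methods
for positive definite systems under worst-case rounding errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Key words.} Pipelined Krylov subspace methods, Global communication, Latency hiding, Conjugate Gradients, Inexact computations, Deflation, Lower bounds.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65G50, 65Y05, 65Y20, 68Q17.

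\begin{abstract}
Pipelined and $s$-step Krylov subspace methods wait less often for global reductions than their classic counterparts, and they are observed to pay for this with accuracy. Existing analyses explain the loss for individual algorithms. This paper characterizes how much global communication is unavoidable, separately for every symmetric positive definite matrix. We consider all methods that combine vectors linearly, obtain their coefficients from arbitrary reductions, and tolerate every error of relative norm $\epsilon$ in the matrix-vector products, where $\epsilon$ is polynomially small in the dimension $n$ and the condition number $\kappa$. If such a method reaches the residual norm $\sqrt\epsilon$ with $k$ products, $R$ reductions and $Q$ reduced words, then there is a residual polynomial of degree $O(k)$ whose growth exponents on tiny intervals around the eigenvalues have maximum $O(R+1)$ and sum $O(Q+k)$. Conversely, every such polynomial yields a deflated Richardson iteration with $O(k)$ products, $O(R+1)$ reductions and $O(Q+k)$ dot products, given precomputed eigenpairs and words that are longer by a factor $O(\log k)$. For the eigenvalues $i^{-a}$ with $0<a<2$ this gives the exponents of the trade-off between $R$ and $Q+k$ for methods that are polynomially faster than Chebyshev iteration. It also yields matrices on which, at $\epsilon=\kappa^{-10}$, a pipelined method that reduces at most $\kappa$ words either needs nearly $\sqrt\kappa$ products or gains only a constant factor over GMRES with blocking reductions.
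\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Ax=b$ be a linear system with a symmetric positive definite (SPD) matrix $A$ of order $n$ and condition number $\kappa$. After $k$ steps from the initial guess zero, a Krylov subspace method has the residual $p(A)b$, where $p$ is a polynomial of degree at most $k$ with $p(0)=1$. The Conjugate Gradient method (CG) and GMRES adapt $p$ to the spectrum by means of dot products. On a distributed machine each batch of dot products is a global reduction, which may take much longer than a product with $A$.

Two families of algorithms address this cost. The $s$-step methods \cite{CG89} perform one reduction per $s$ products. The pipelined methods \cite{GAMV13,GV14} continue to multiply by $A$ while a reduction is in progress, and in the p($\ell$)-CG method \cite{CCV18} the result of a reduction is not needed until $\ell$ products later. In exact arithmetic these reformulations reproduce the classic iterates for any $s$ or $\ell$, so that the latency of the reductions can be hidden almost completely.

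In finite precision this is no longer the case. Cools \cite{Cools18} identified the triangular matrix that propagates the local rounding errors of p($\ell$)-CG, related its size to $\ell$ and to the choice of basis, and recovered the accuracy in experiments at the price of a second product per iteration. Recurrences that avoid this extra product were proposed in \cite{CCV19}. Pipelines of length one are analyzed in \cite{CRSTT18}, and $s$-step methods in \cite{CD15,CM24}, where the bounds depend on the conditioning of the basis. Each of these studies treats particular recurrences. They leave open whether the observed conflict between accuracy and communication could be removed by better ones.

For the number of products alone much more is known. Greenbaum \cite{Gre89} showed that finite precision CG converges at least as fast as the best polynomial that is small on tiny intervals around the eigenvalues. Musco, Musco and Sidford \cite{MMS18} constructed spectra on which such polynomials need degree $\Omega(\kappa^{1/5})$ although exact CG needs only a polylogarithmic number of steps. Their bound concerns polynomials, and they ask whether it applies to the algorithms as well. Worst-case lower bounds for general algorithms with exact products are proved in \cite{DEM26}. None of these results counts reductions.

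The present work has two goals:
\begin{enumerate}
\item to characterize, for each SPD matrix, the numbers of products, reductions and reduced words with which an accurate solution can be guaranteed;
\item to use this characterization to decide how much latency can be hidden on concrete spectra.
\end{enumerate}
The characterization extends Greenbaum's approximation problem. The polynomial is allowed to be large on the interval around the eigenvalue $\lambda_i$, and its excess over the target accuracy is measured in units of the word length by an integer $m_i$. Then
\[
\text{products}\ \longleftrightarrow\ \deg p,\qquad
\text{reductions}\ \longleftrightarrow\ \max_i m_i,\qquad
\text{reduced words}\ \longleftrightarrow\ \sum_i m_i .
\]
Theorem \ref{thm:main} proves this correspondence in both directions, for a precision $\epsilon\le\min\{(4n)^{-5},\kappa^{-2}\}$ and the target residual $\sqrt\epsilon$. It holds up to constant factors, an additive constant in the number of reductions, an additive term $k$ in the number of words, and a factor $O(\log k)$ in the word length. The lower bound covers all methods that combine vectors linearly and must work for all product errors within the usual normwise bound, even if they know $A$ in advance. The matching method is a Richardson iteration that removes the $i$-th eigencomponent from the residual at most $m_i$ times. It needs the corresponding eigenpairs, whose computation is not counted. To our knowledge no characterization of this kind was available.

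The lower bound starts from the viewpoint of \cite{Cools18}, that a triangular propagation matrix governs the attainable accuracy, and applies it to an arbitrary method. It combines this with the volume counting behind the data-rate theorems of control theory \cite{NE04,TM04}, according to which the feedback that stabilizes a linear system must carry a number of bits given by the sum of its logarithmic growth rates.

Section \ref{sec:model} defines the class of methods and states the main theorem. Section \ref{sec:lower} analyzes the propagation of rounding errors in an arbitrary member of the class and proves the lower bound. The matching countermeasure is given in Section \ref{sec:upper}. Section \ref{sec:applications} applies the result to power-law spectra and to deep pipelines, and Section \ref{sec:conclusions} discusses what remains open.

\section{A framework for communication reducing Krylov subspace methods}\label{sec:model}

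Throughout, $A\in\mathbb{R}^{n\times n}$ is SPD with $n\ge2$, eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n=1/\kappa$ and orthonormal eigenvectors $u_1,\dots,u_n$. A symmetrically applied preconditioner is regarded as part of $A$. Norms are Euclidean, $\log$ is the natural logarithm, and $I_i(\eta)=[\lambda_i-\eta,\lambda_i+\eta]$. A \emph{residual polynomial} is a real polynomial $p$ with $p(0)=1$.

\subsection{Products, reductions and local rounding errors}

\begin{definition}\label{def:scheme}
A \emph{$(k,R,Q)$-scheme} for $A$ at precision $\epsilon$ takes a vector $w_0=b$ with $\|b\|\le1$, forms
\begin{equation}\label{eq:scheme}
v_t=a_t+\sum_{s=0}^{t-1}c_{ts}w_s\quad(1\le t\le k+1),\qquad
w_t=Av_t+f_t\quad(1\le t\le k),
\end{equation}
and returns $x=v_{k+1}$. At most $R$ times, after obtaining some $w_t$, it performs a \emph{reduction}. This produces a message that is an arbitrary Borel function of $w_0,\dots,w_t$. The vectors $a_t\in\mathbb{R}^n$, the real scalars $c_{ts}$ and the position of the next reduction are arbitrary functions of the messages received so far. The list of all messages, called the \emph{transcript}, takes at most $\epsilon^{-Q}$ values.

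The local rounding error $f_t$ is \emph{admissible} if $\|f_t\|\le\epsilon\|v_t\|$. The scheme \emph{attains} $\tau$ if $\|b-Ax\|\le\tau$ for all $b$ with $\|b\|\le1$ and all admissible errors.
\end{definition}

Thus all reductions together deliver $Q$ words of $\log_2(1/\epsilon)$ bits. All functions in the definition may depend on $A$, so a scheme may use eigenvalues, eigenvectors or any other precomputed data. Only the products are inexact. Classic, $s$-step and pipelined variants of CG and GMRES have the form \eqref{eq:scheme}, with the rounded dot products as messages. The same holds with residual replacement, reorthogonalization, restarts, deflation, or extended precision for dot products and vector updates. An accuracy guarantee derived from normwise bounds on the local errors covers in particular the case of exact vector updates, and so it yields a scheme that attains this accuracy.

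\begin{remark}\label{rem:pipeline}
\underline{Pipelines of length $\ell$.} A pipelined method may start a reduction after every product, but a message computed from $w_0,\dots,w_t$ can only be used for the vectors $v_s$ with $s>t+\ell$. Waiting is modeled by products with a zero operand, so that $k$ is the running time in units of one product. Drop the messages that arrive too late to be used, postpone each of the others to the multiple of $\ell$ in $\{t+1,\dots,t+\ell\}$, and merge simultaneous messages. This turns the method into a $(k,\lfloor k/\ell\rfloor,Q)$-scheme.
\end{remark}

\subsection{A polynomial characterization of the required communication}

\begin{definition}\label{def:feasible}
A triple $(k,R,Q)$ is \emph{$\eta$-feasible} for $A$ if there are a residual polynomial $p$ of degree at most $k$ and integers $m_1,\dots,m_n\ge0$ such that
\begin{equation}\label{eq:feasible}
\max_{I_i(\eta)}|p|\le\eta^{\,1-m_i}\quad(1\le i\le n),\qquad
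\max_i m_i\le R,\qquad \sum_{i=1}^n m_i\le Q .
\end{equation}
\end{definition}

Eigenvalues are counted with multiplicity. For $R=Q=0$ this is the approximation problem on tiny intervals from \cite{Gre89}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for every matrix $A$ as above and every $k\ge1$.
\begin{enumerate}
\item[(a)] Let $\epsilon\le\min\{(4n)^{-5},\kappa^{-2}\}$. If a $(k,R,Q)$-scheme at precision $\epsilon$ attains $\sqrt\epsilon$, then the triple
\[
\bigl(16(k+1),\ 40R+48,\ 8(Q+k+2)\bigr)
\]
is $\epsilon^2$-feasible.
\item[(b)] Let $\eta\le1/(4\kappa)$ and let $(k,R,Q)$ be $\eta$-feasible. Given $p$, the integers $m_i$ and the eigenpairs with $m_i\ge1$, Algorithm \ref{algo:rich} uses at most $k$ products, $R$ reductions and $Q$ dot products. In the standard model of floating point arithmetic with unit roundoff
\[
\epsilon'\le\bigl(\eta/(nk)\bigr)^{C_0\log(2k)}
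\]
it returns a vector $\bar x$ with $\|b-A\bar x\|\le2\eta$ whenever $\|b\|\le1$.
\end{enumerate}
\end{theorem}

In part (b) all operations are rounded, not only the products. Together the two parts show that any scheme as in (a) with $k\le1/\epsilon$ can be replaced by Algorithm \ref{algo:rich}, with $O(k)$ products, $O(R+1)$ reductions, $O(Q+k)$ dot products, and words that are longer by a factor $O(\log 2k)$.

We will use two elementary facts. First, a residual polynomial can be written as $p(x)=\prod_j(1-\omega_jx)$ with $\omega_j\in\mathbb{C}$, and
\begin{equation}\label{eq:realzeros}
|1-x\operatorname{Re}\omega|\le|1-x\omega|\qquad(x\in\mathbb{R}).
\end{equation}
Hence upper bounds for $|p|$ on the real line remain valid if $p$ is replaced by a suitable residual polynomial with real zeros and no larger degree. Second, Bernstein's bound for the growth of a polynomial on confocal ellipses gives, for $\deg p\le N$ and real $x$,
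\begin{equation}\label{eq:bernstein}
|p(x+\ii\eta/N)|\le\bigl(N^{-1}+\sqrt{1+N^{-2}}\,\bigr)^{N}\max_{[x-\eta,x+\eta]}|p|
\le e\max_{[x-\eta,x+\eta]}|p| .
\end{equation}

\section{Analyzing local rounding error propagation in an arbitrary scheme}\label{sec:lower}

This section proves the following more precise form of Theorem \ref{thm:main}(a).

\begin{theorem}\label{thm:lower}
Let $\epsilon\le(4n)^{-5}$ and $\epsilon\kappa\le\tau\le1$. If a $(k,R,Q)$-scheme at precision $\epsilon$ attains $\tau$, then there are a residual polynomial $p$ of degree at most $k+1$ and real numbers $\gamma_i\ge0$ with
\begin{equation}\label{eq:lower}
\max_{I_i(\epsilon^2)}|p|\le6\sqrt n\,\tau\,\epsilon^{-\gamma_i},\qquad
\max_i\gamma_i\le5R+6,\qquad\sum_{i=1}^n\gamma_i\le Q+k+2 .
\end{equation}
\end{theorem}

Put $N=k+1$ and $M=1/\epsilon$. If $n<Q+N+1$, then $p=1$ and $\gamma_i=1$ satisfy \eqref{eq:lower}. We therefore assume from now on that
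\begin{equation}\label{eq:standing}
Q+N+1\le n,\qquad M\ge 2^{10}n^5 .
\end{equation}

\subsection{The propagation matrix}

We append the evaluation of the residual to the scheme by setting $w_N=Av_N+f_N$ and $v_{N+1}=b-w_N$. If $f_1,\dots,f_N$ are admissible, then $\|v_N\|\le\kappa(1+\tau)\le2\kappa$, and so
\begin{equation}\label{eq:success}
\|v_{N+1}\|\le\tau+2\epsilon\kappa\le3\tau .
\end{equation}
We may also assume that for each $t\le N$ the data $a_t,c_{t0},\dots,c_{t,t-1}$ do not all vanish. If they do, then $w_t=0$. We then replace $v_t$ by $b$, give $w_t$ the coefficient zero in all later combinations, and compute later messages as if $w_t=0$. Doing this for $t=1,\dots,N$ in turn does not change $v_{N+1}$.

Fix a transcript, and let $C=(c_{ts})$ be its strictly lower triangular coefficient matrix, with indices $0,\dots,N+1$. Define the matrix polynomial
\[
T(z)=(I-zC)^{-1}C=\sum_{j=1}^{N+1}z^{j-1}C^j .
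\]
With $v_0=0$ and $f_0=b$ the recurrences \eqref{eq:scheme} have the solution
\begin{equation}\label{eq:solution}
v_t=\tilde a_t+\sum_{s=0}^{t-1}T_{ts}(A)f_s ,
\end{equation}
where the vector $\tilde a_t$ and the polynomials $T_{ts}$ depend only on the messages received before $v_t$ is formed. The entry $T_{N+1,0}$ has degree at most $N$ and the value $c_{N+1,0}=1$ at the origin. For a suitable transcript it will be the polynomial $p$ of Theorem \ref{thm:lower}. The resolvent identity $T(z)=T(\lambda)+(z-\lambda)T(\lambda)T(z)$ gives the finite expansion
\begin{equation}\label{eq:neumann}
T(z)=\sum_{j\ge1}(z-\lambda)^{j-1}T(\lambda)^j\qquad(z,\lambda\in\mathbb{R}).
\end{equation}

\subsection{A run with random local errors}

\begin{lemma}\label{lem:smallball}
Let $X=y+\sum_{j=1}^m\xi_jh_j$ with fixed vectors $y,h_j$ and independent variables $\xi_j$ that are uniform on $[-1,1]$. Suppose that $H=\|y\|+\sum_j\|h_j\|$ is positive. Then $\|X\|\le H$, and $\Prob(\|X\|\le\delta H)\le4m\delta$ for $0<\delta<1/2$.
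\end{lemma}

\begin{proof}
The first claim is the triangle inequality. If $\sum_j\|h_j\|\le H/4$, then $\|X\|\ge H/2$. Otherwise $\|h_j\|\ge H/(4m)$ for some $j$. Given the other variables, the event $\|X\|\le\delta H$ confines $\xi_j$ to an interval of length at most $2\delta H/\|h_j\|\le8m\delta$.
\end{proof}

Let $\xi_s^i$, for $0\le s\le N$ and $1\le i\le n$, be independent and uniform on $[-1,1]$. We run the scheme with the right-hand side $b=f_0$ and the errors $f_1,\dots,f_N$ given by
\begin{equation}\label{eq:noise}
f_s=\theta\rho_s\sum_{i=1}^n\xi_s^iu_i,\qquad
\theta=\frac{\epsilon}{K\sqrt n},\qquad K=32nN^2 .
\end{equation}
We put $\rho_0=1/(\theta\sqrt n)$, so that $\|b\|\le1$, and $\rho_{N+1}=3\tau$. The scales $\rho_1,\dots,\rho_N$ are chosen during the run as follows.

The reductions cut $\{1,\dots,N\}$ into at most $R+1$ intervals, called \emph{phases}, such that the vectors $v_t$ of one phase are formed from the same messages. Consider a phase $\mathcal P$ and condition on all variables $\xi_s^i$ with $s<\min\mathcal P$. This fixes $\mathcal P$ and all its coefficients. By \eqref{eq:solution}, for $t\in\mathcal P$,
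\[
v_t=y_t+\sum_{s\in\mathcal P,\,s<t}\ \sum_{i=1}^n\xi_s^i\,\theta\rho_sT_{ts}(\lambda_i)u_i
\]
with a fixed vector $y_t$. For $t\in\mathcal P$ in increasing order, let $\rho_t$ be the smallest integer power of two that is not less than
\begin{equation}\label{eq:scale}
\hat\rho_t=\|y_t\|+\sum_{s\in\mathcal P,\,s<t}\ \sum_{i=1}^n\theta\rho_s|T_{ts}(\lambda_i)| .
\end{equation}
All scales of a phase are therefore determined when the phase begins, and $\|v_t\|\le\hat\rho_t\le\rho_t$.

Almost surely all $\hat\rho_t$ are positive. Indeed, fix one of the countably many values of the earlier messages and of the earlier, positive scales. Then $v_t$ either equals the nonzero vector $a_t$, or it depends on the variables $\xi^i_s$ with the largest $s$ such that $c_{ts}\ne0$ only through the term $c_{ts}f_s$. In both cases $v_t\ne0$ almost surely.

The \emph{record} of a run consists of its transcript and of $\rho_1,\dots,\rho_N$. For a record $\pi$, the \emph{frozen run} $v_1^\pi,\dots,v_{N+1}^\pi$ is defined by \eqref{eq:solution} and \eqref{eq:noise} with the coefficients and scales of $\pi$, for all values of the $\xi_s^i$. It is an affine function of these variables, and it coincides with the actual run whenever the latter has the record $\pi$.

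\begin{lemma}\label{lem:record}
There is a record $\pi$ that occurs with positive probability and satisfies
\[
\Prob\bigl(\|v_t^\pi\|\le\rho_t\text{ for }1\le t\le N+1\bigr)\ge M^{-(Q+N+1)} .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:smallball} conditionally on the beginning of the phase that contains $t$. Since $\rho_t<2\hat\rho_t$, the event $\|v_t\|<\rho_t/K$ has probability at most $8nN/K=1/(4N)$. With probability at least $3/4$ it occurs for no $t\le N$. In that case $\|f_t\|\le\epsilon\rho_t/K\le\epsilon\|v_t\|$ for $1\le t\le N$, and \eqref{eq:success} holds. Let $P_\pi$ be the probability that the actual run has the record $\pi$ and satisfies $\|v_t\|\le\rho_t$ for $1\le t\le N+1$. We will only use that
\begin{equation}\label{eq:total}
\sum_\pi P_\pi\ge1/4 .
\end{equation}

It remains to count the records. For a record $\pi$ that occurs and for $t\le N$, let $H_t$ be the quantity $H$ of Lemma \ref{lem:smallball} for the frozen vector $v_t^\pi$. It depends only on the transcript and on $\rho_1,\dots,\rho_{t-1}$, and $\hat\rho_t\le H_t$ by the triangle inequality. Hence
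\[
d_t=\lfloor\log_2(2H_t/\rho_t)\rfloor
\]
is a nonnegative integer. As $\rho_t$ is a power of two, the transcript and $d_1,\dots,d_N$ determine $\pi$. So at most $M^Q(d+1)^N$ records have $\max_td_t=d$. For such a record $\rho_t\le2^{1-d}H_t$ for some $t$, and Lemma \ref{lem:smallball}, applied to $v_t^\pi$, gives $P_\pi\le8nN2^{-d}$ if $d\ge3$. By \eqref{eq:standing}, the records with $d\ge M$ contribute at most
\[
\sum_{d\ge M}M^Q(d+1)^N\,8nN\,2^{-d}\le\sum_{d\ge M}(d+1)^n2^{-d}\le\sum_{d\ge M}2^{-d/2}\le\frac18
\]
to \eqref{eq:total}. Here we used $8nN\le M$, $\log_2(d+1)\le\sqrt d$ and $n\le\sqrt d/2$. There are at most $M^Q(M+1)^N\le eM^{Q+N}$ other records. One of them has $P_\pi\ge M^{-(Q+N)}/(8e)\ge M^{-(Q+N+1)}$.
\end{proof}

Fix this record, put $p=T_{N+1,0}$, and scale the propagation matrix to
\[
\Gamma_{ts}(z)=\frac{\theta\rho_s}{\rho_t}\,T_{ts}(z),\qquad\text{so that}\qquad
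p=3\sqrt n\,\tau\,\Gamma_{N+1,0} .
\]
With $\zeta=(z-\lambda)/\theta$ the expansion \eqref{eq:neumann} becomes a sum over increasing \emph{chains} of indices,
\begin{equation}\label{eq:chains}
\Gamma_{ts}(z)=\sum_{j\ge1}\ \sum_{s=t_0<t_1<\dots<t_j=t}\zeta^{j-1}\prod_{l=1}^j\Gamma_{t_lt_{l-1}}(\lambda) .
\end{equation}
Each interior index of a chain carries one factor $\zeta$. For $\lambda=\lambda_i$ and $z\in I_i(\epsilon^2)$ we have $|\zeta|\le32n^{3/2}N^2\epsilon\le1/(2N)$ by \eqref{eq:standing}. The sum of $|\zeta|^{j-1}$ over all chains from $s$ to $t$ is then at most
\begin{equation}\label{eq:two}
(1+|\zeta|)^N\le e^{1/2}\le2 .
\end{equation}

\subsection{The reduced words bound the total amplification}

Let $W_i$ be the maximum of $1$ and of all products $\prod_{l=1}^j|\Gamma_{t_lt_{l-1}}(\lambda_i)|$ over chains $0\le t_0<\dots<t_j\le N+1$.

\begin{lemma}\label{lem:sum}
It holds that $\prod_{i=1}^nW_i\le M^{Q+N+1}$, and $|\Gamma_{N+1,0}(z)|\le2W_i$ for $z\in I_i(\epsilon^2)$.
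\end{lemma}

\begin{proof}
Let $\mathcal E_i$ be the event that $|(u_i,v_t^\pi)|\le\rho_t$ for $1\le t\le N+1$. It depends only on $\xi_0^i,\dots,\xi_N^i$, so $\mathcal E_1,\dots,\mathcal E_n$ are independent. Take a chain with nonzero product, and condition on all $\xi_s^i$ with $s\notin\{t_0,\dots,t_{j-1}\}$. The number $(u_i,v^\pi_{t_l})/\rho_{t_l}$ is an affine function of $\xi^i_{t_0},\dots,\xi^i_{t_{l-1}}$, in which the last variable has the coefficient $\Gamma_{t_lt_{l-1}}(\lambda_i)$. Given the earlier variables, it lies in $[-1,1]$ with probability at most $1/|\Gamma_{t_lt_{l-1}}(\lambda_i)|$. Multiplying over $l$ gives $\Prob(\mathcal E_i)\le1/W_i$. The event of Lemma \ref{lem:record} is contained in $\bigcap_i\mathcal E_i$, which proves the first claim. The second follows from \eqref{eq:chains} and \eqref{eq:two}.
\end{proof}

\subsection{The reductions bound the largest amplification}

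Within one phase no feedback is available, and this limits the amplification at every eigenvalue. To connect different phases we use one eigenvalue at which the whole matrix $\Gamma$ is of moderate size.

\begin{lemma}\label{lem:max}
For all $i$ and all $z\in I_i(\epsilon^2)$ it holds that $|\Gamma_{N+1,0}(z)|\le M^{5R+6}$.
\end{lemma}

\begin{proof}
Let $s<t$ belong to the same phase. Then $|\Gamma_{ts}(\lambda_i)|\le1$ by \eqref{eq:scale}, because the record $\pi$ occurs. Every chain from $s$ to $t$ stays in this phase, so \eqref{eq:chains} and \eqref{eq:two} give
\begin{equation}\label{eq:inphase}
|\Gamma_{ts}(z)|\le2\qquad\text{for $s<t$ in the same phase.}
\end{equation}
By Lemma \ref{lem:sum} and \eqref{eq:standing}, $W_{i'}\le M$ for some index $i'$. In particular all entries of $\Gamma(\lambda_{i'})$ are at most $M$ in modulus. We now apply \eqref{eq:chains} to $\Gamma_{N+1,0}(z)$ with $\lambda=\lambda_{i'}$, so that $|\zeta|\le2/\theta$.

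Group the chains from $0$ to $N+1$ according to the phases they visit, and to their first index $s$ and last index $t$ in each of these phases. The sum over one group factorizes. A visited phase contributes $\zeta$ if $s=t$. If $s<t$ it contributes $\zeta^2\Gamma_{ts}(z)$, by \eqref{eq:chains} again. By \eqref{eq:inphase} both are at most $8/\theta^2$ in modulus. If $h$ phases are visited, there remain $h+1$ connecting entries of $\Gamma(\lambda_{i'})$. There are at most $R+1$ phases and at most $N^2$ pairs $(s,t)$ in each, and therefore
\[
|\Gamma_{N+1,0}(z)|\le\sum_{h=0}^{R+1}\binom{R+1}{h}\Bigl(\frac{8N^2}{\theta^2}\Bigr)^{h}M^{h+1}
=M\bigl(1+2^{13}n^3N^6M^3\bigr)^{R+1}.
\]
By \eqref{eq:standing} the last bracket is at most $M^5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\gamma_i=\min\{\log W_i/\log M,\ 5R+6\}$ and apply Lemmas \ref{lem:sum} and \ref{lem:max}.
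\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Theorem \ref{thm:lower} applies with $\tau=\sqrt\epsilon$. Since $6\sqrt n\le(4n)^{5/4}\le\epsilon^{-1/4}$ for $n\ge2$, it gives
\begin{equation}\label{eq:quarter}
\max_{I_i(\epsilon^2)}|p|\le\epsilon^{1/4-\gamma_i},\qquad
\max_i\gamma_i\le5R+6,\qquad\sum_i\gamma_i\le Q+k+2 .
\end{equation}
With $\eta=\epsilon^2$ and $m_i=\lfloor8\gamma_i\rfloor$ we obtain $|p^{16}|\le\eta^{2-8\gamma_i}\le\eta^{1-m_i}$ on $I_i(\eta)$.
\end{proof}

\begin{remark}
\underline{Typical right-hand sides and randomized methods.} Inequality \eqref{eq:total} still holds if the scheme succeeds, for all admissible errors, on only half of the volume of the cube from which $b$ is drawn in \eqref{eq:noise}. By Fubini's theorem the lower bounds therefore extend to randomized schemes that, for each $b$, are correct for all admissible errors with probability at least $1/2$.
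\end{remark}

\section{A matching countermeasure to local rounding error amplification}\label{sec:upper}

We now prove Theorem \ref{thm:main}(b). The polynomial is applied as a product of linear factors, in an order that spreads the growth at all eigenvalues evenly over the steps. A growing eigencomponent is removed at regular intervals. The ingredients are classical. Removing known eigencomponents is deflation \cite{Nic87}, and doing so only when they have regrown is the idea of selective orthogonalization \cite{PS79}. Stable orderings of Richardson parameters go back to \cite{LF71}, and an ordering by digit reversal is used in \cite{FR88}.

\subsection{Ordering the factors and scheduling the projections}

Let $p(x)=\prod_j(1-\omega_jx)$ satisfy \eqref{eq:feasible}. By \eqref{eq:realzeros} we may take all $\omega_j$ real. Every point $x$ of the intervals $I_i(\eta)$ has $1/x\in[0,2\kappa]$, so moving $\omega_j$ to the nearest point of $[0,2\kappa]$ does not increase $|1-\omega_jx|$. We may thus assume $0\le\omega_j\le2\kappa$. Append parameters equal to zero until there are $J=2^d$ of them, where $k\le J<2k$. Sort them as $\omega_{(0)}\le\dots\le\omega_{(J-1)}$ and relabel them by
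\[
\omega_j=\omega_{(\mathrm{rev}(j))},\qquad0\le j<J,
\]
where $\mathrm{rev}$ reverses the $d$ binary digits of $j$.

\begin{lemma}\label{lem:order}
Let $\Theta=(10k\kappa/\eta)^{4d+2}$. For all $i$ and all $0\le s\le t\le J$,
\[
\prod_{j=s}^{t-1}|1-\omega_j\lambda_i|\le\Theta\,\eta^{-m_i(t-s)/J}.
\]
\end{lemma}

\begin{proof}
Put $z=\lambda_i+\ii\eta/k$ and $\phi(\omega)=\log|1-\omega z|\ge\log|1-\omega\lambda_i|$. On $[0,2\kappa]$ the function $|1-\omega z|^2$ is a convex quadratic, and $\eta/(2k)\le|1-\omega z|\le5\kappa$. The total variation of $\phi$ is therefore at most $V=2\log(10k\kappa/\eta)$.

Consider a dyadic block $\{a2^h,\dots,(a+1)2^h-1\}$ of step numbers, and split the sorted parameters into $2^h$ consecutive groups of equal size. The block uses exactly one parameter from each group. In each group the value of $\phi$ at this parameter differs from the group mean by at most the oscillation of $\phi$ on the group. These oscillations add up to at most $V$, and so
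\[
\sum_{j\in\text{block}}\phi(\omega_j)\le\frac{2^h}{J}\log|p(z)|+V .
\]
The set $\{s,\dots,t-1\}$ is a disjoint union of at most $2d+1$ dyadic blocks. Finally, \eqref{eq:bernstein} gives $|p(z)|\le e\,\eta^{1-m_i}\le\eta^{-m_i}$.
\end{proof}

For $m_i\ge1$ let $\mu_i$ be the largest power of two with $\mu_i\le\min\{m_i,J\}$, and define
\[
D_j=\{\,i:\ m_i\ge1\text{ and $j$ is a multiple of }J/\mu_i\,\},\qquad0\le j<J .
\]

\begin{algorithm}[t]
\caption{Richardson iteration with scheduled deflation \hfill\textbf{Input:} $A$, $b$, $\omega_j$, $D_j$, $(\lambda_i,u_i)_{i\in D_0}$}
\label{algo:rich}
\begin{algorithmic}[1]
\State $x:=0$; $r:=b$;
\For{$j=0,\dots,J-1$}
\If{$D_j\ne\emptyset$}
\State $\alpha_i:=(u_i,r)$ for $i\in D_j$; \Comment{one global reduction}
\State $x:=x+\sum_{i\in D_j}(\alpha_i/\lambda_i)u_i$; \quad $r:=r-\sum_{i\in D_j}\alpha_iu_i$;
\EndIf
\If{$\omega_j\ne0$}
\State $x:=x+\omega_jr$; \quad $r:=r-\omega_jAr$; \Comment{one product}
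\EndIf
\EndFor
\State \Return $x$;
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algo:rich} performs at most $k$ products and $\sum_i\mu_i\le Q$ dot products. Since the $\mu_i$ are powers of two, the schedules of the different eigenvectors are nested. The number of reductions is therefore $\max_i\mu_i\le R$.

\subsection{Behavior of the local rounding errors}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\Pi_j=\sum_{i\in D_j}u_iu_i^T$. The computed vectors satisfy
\[
\bar r_{j+1}=(I-\omega_jA)(I-\Pi_j)\bar r_j+\Delta_j^r,\qquad
\bar x_{j+1}=\bar x_j+A^{-1}\Pi_j\bar r_j+\omega_j(I-\Pi_j)\bar r_j+\Delta_j^x .
\]
The standard bounds for dot products, vector updates and matrix-vector products \cite[Chapter 3]{Hig02}, including the rounding of the stored $u_i$, $\lambda_i$ and $\omega_j$, give
\begin{equation}\label{eq:local}
\|\Delta_j^r\|,\ \|\Delta_j^x\|\le C_1n^2\kappa\,\epsilon'\,(\|\bar r_j\|+\|\bar x_j\|)
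\end{equation}
with an absolute constant $C_1\ge1$, provided that $n^2\epsilon'\le1/10$.

The propagator $\Phi_{ts}=\prod_{j=s}^{t-1}(I-\omega_jA)(I-\Pi_j)$ is diagonal in the eigenbasis. Let $t>s$. If $m_i=0$, its $i$-th entry is at most $\Theta$ in modulus by Lemma \ref{lem:order}. If $m_i\ge1$, the entry vanishes unless $t-s<J/\mu_i$. In that case $\mu_i<J$, hence $m_i<2\mu_i$, and Lemma \ref{lem:order} bounds the entry by $\Theta'=\Theta\eta^{-2}$. Thus $\|\Phi_{ts}\|\le\Theta'$ for all $s\le t$. Moreover $\|\Phi_{J0}\|\le\eta$, because its $i$-th entry is zero for $m_i\ge1$ and equals $p(\lambda_i)$ for $m_i=0$. We have
\[
\bar r_t=\Phi_{t0}b+\sum_{j<t}\Phi_{t,j+1}\Delta_j^r,\qquad
(b-A\bar x_t)-\bar r_t=-\sum_{j<t}(A\Delta_j^x+\Delta_j^r).
\]
Put $\nu=\eta/(3J\Theta')$ and suppose that all local errors before step $t$ have norm at most $\nu$. Then $\|\bar r_t\|\le2\Theta'$, the residual gap is at most $2J\nu\le1$, and so $\|\bar x_t\|\le\kappa(2+2\Theta')\le4\kappa\Theta'$. By \eqref{eq:local} the local errors of step $t$ are again at most $\nu$ if
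\[
\epsilon'\le\frac{\eta}{18\,C_1Jn^2\kappa^2\Theta'^{\,2}} .
\]
Since $\kappa\le1/(4\eta)$ and $d<\log_2(2k)$, this follows from the assumption on $\epsilon'$ when $C_0$ is large enough. By induction all local errors are at most $\nu$, and
\[
\|b-A\bar x_J\|\le\eta+J\Theta'\nu+2J\nu\le2\eta .\qedhere
\]
\end{proof}

\section{Further analysis: how much latency can be hidden}\label{sec:applications}

By Theorem \ref{thm:main}, questions about communication become questions about polynomials. We answer two of them. Throughout this section $L=\log(1/\epsilon)$.

\subsection{Bounding polynomials on graded spectra}

The next lemma shows that tiny intervals that are dense on a logarithmic scale restrict a polynomial almost as strongly as the whole interval they span. This effect was found in \cite{MMS18}, with the exponent $1/5$ and a uniform bound on the intervals. We need exponents close to $1/2$ and bounds that vary along the spectrum.

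\begin{lemma}\label{lem:graded}
Let $1/3\le\beta<1/2$, $0<\eta\le1/8$ and $N\ge1$. Put $c=\cos(\pi\beta)$ and $\mathcal L=\log(3N/\eta)$, and let $0<h\le(c/(20\mathcal L))^3$. Let $0<x_0<\dots<x_q\le1$ satisfy $x_{j+1}\le(1+h)x_j$. Suppose that $p$ is a residual polynomial of degree at most $N$ with real zeros, and that for some $P\in\mathbb{R}$ and $\Lambda\ge0$
\[
\log|p|\le P+\Lambda x_j^\beta\quad\text{on }[x_j-\eta,x_j+\eta],\qquad0\le j\le q .
\]
Then for all complex $z$ with $|z|\le x_0$,
\[
\log|p(z)|\le P+1+\frac6c\bigl(\Lambda+N\mathcal Lx_q^{-\beta}\bigr)x_0^\beta .
\]
\end{lemma}

\begin{proof}
Let $U=\log|p|-P-1$ and $z_j=x_j+\ii\eta/N$. By \eqref{eq:bernstein}, $U(z_j)\le\Lambda x_j^\beta$. The function
\[
\psi(z)=\operatorname{Re}(x_0-z)^\beta+x_0^\beta
\]
is continuous on $\mathbb{C}$ and harmonic off $[x_0,\infty)$, and $\psi(z)\ge c|z-x_0|^\beta+x_0^\beta\ge c|z|^\beta$. Put $\Lambda'=2(\Lambda+N\mathcal Lx_q^{-\beta})/c$. Since $\psi(z)\le3x_0^\beta$ for $|z|\le x_0$, it suffices to show that $U\le\Lambda'\psi$.

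Suppose that this fails. The function $U-\Lambda'\psi$ tends to $-\infty$ at infinity and is subharmonic off $[x_0,\infty)$. It therefore attains its positive global maximum at a real point $x\ge x_0$. There $p(x)\ne0$ and
\begin{equation}\label{eq:contra}
U(x)>c\Lambda'x^\beta .
\end{equation}

Assume first that $x=\sigma x_q$ with $\sigma\ge1$. Each zero $w$ of $p$ satisfies $|x-w|/|z_q-w|\le1+N(x-x_q)/\eta\le\sigma N/\eta$. Since $\beta\mathcal L\ge1$, this gives
\[
U(x)\le\Lambda x_q^\beta+N(\mathcal L+\log\sigma)\le\Lambda x^\beta+N\mathcal L\sigma^\beta=\tfrac12c\Lambda'x^\beta,
\]
which contradicts \eqref{eq:contra}.

Otherwise $x=\sigma x_j+(1-\sigma)x_{j+1}$ for some $j<q$ and $\sigma\in[0,1]$. Put $y=hx\ge x_{j+1}-x_j$. We claim that every zero $w$ satisfies, with $D=|x-w|$,
\begin{equation}\label{eq:onezero}
\log D-\sigma\log|z_j-w|-(1-\sigma)\log|z_{j+1}-w|\le5\mathcal L\log(1+y^2/D^2).
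\end{equation}
If $D<2y$, the left side is at most $\log(2yN/\eta)\le\mathcal L$, while $5\log(5/4)>1$. If $D\ge2y$, we use $|z_l-w|\ge D(1+t_l)$ with $t_l=(x_l-x)/(x-w)$ for $l=j,j+1$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. The linear terms cancel, so the left side is at most $y^2/D^2\le2\log(1+y^2/D^2)$. This proves \eqref{eq:onezero}. Summing it over the zeros and using the concavity of $x^\beta$ gives
\[
U(x)\le\Lambda x^\beta+10\mathcal L\,\bigl(U(x+\ii y)-U(x)\bigr).
\]
Because $x$ is a global maximum point,
\[
U(x+\ii y)-U(x)\le\Lambda'\bigl(\psi(x+\ii y)-\psi(x)\bigr)\le\Lambda'\int_0^y\beta t^{\beta-1}\,dt=\Lambda'h^\beta x^\beta .
\]
As $\Lambda\le c\Lambda'/2$ and $10\mathcal Lh^\beta\le c/2$, we again contradict \eqref{eq:contra}.
\end{proof}

In both applications $p$ is the polynomial from \eqref{eq:quarter}, with zeros made real by \eqref{eq:realzeros}. We take $\eta=\epsilon^2$ and $N=k+1$, where $3N\le1/\epsilon$. Then $\mathcal L\le3L$, and we fix
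\begin{equation}\label{eq:h}
h=\bigl(c/(60L)\bigr)^3 .
\end{equation}

\subsection{Reductions versus reduced words on power-law spectra}

For the eigenvalues $\lambda_i=i^{-a}$, Chebyshev iteration needs about $\sqrt\kappa=n^{a/2}$ products and no reduction. The following theorem gives the price of any polynomial improvement.

\begin{theorem}\label{thm:power}
Fix $0<a<2$, $\delta>0$ and $B\ge6$. Let $\lambda_i=i^{-a}$ and $\epsilon=n^{-B}$. As $n\to\infty$, every $(k,R,Q)$-scheme at precision $\epsilon$ that attains $\sqrt\epsilon$ with $1\le k\le n^{a/2-\delta}$ satisfies
\begin{equation}\label{eq:power}
(R+1)^{2-a}\,(Q+k)^a\ge n^{a-o(1)} .
\end{equation}
Conversely, for every integer $1\le m\le n$ the triple $(k,k+1,m(k+1))$ is $\epsilon$-feasible for some $k=O((n/m)^{a/2}\log n)$. For these triples the left side of \eqref{eq:power} is $O(n^a\log^2n)$.
\end{theorem}

\begin{proof}
For large $n$ the assumptions of Theorem \ref{thm:main}(a) hold, so \eqref{eq:quarter} is available. We may assume $R\le n^{a/(2-a)}$, since otherwise \eqref{eq:power} is trivial. Put $R'=5R+6$ and $Q'=Q+k+2$. Fix $\beta\in[1/3,1/2)$ with $a\beta>a/2-\delta$, and let $h'=h/10$ with $h$ from \eqref{eq:h}. Note that $1/h'=O(\log^3n)$.

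Let $n_j=n(1+h')^{-j}$, and let $q$ be the largest index with $n_q\ge4/h'$. For $j\le q$ the interval $(n_{j+1},n_j]$ has length at least $h'n_j/2\ge2$, and so it contains at least $h'n_j/4$ integers. One of them, $i_j$, satisfies $\gamma_{i_j}\le4Q'/(h'i_j)$. Put $x_j=i_j^{-a}$. Then
\[
x_j<x_{j+1}\le(1+h')^4x_j\le(1+h)x_j,\qquad x_0\le2n^{-a},\qquad x_q\ge(h'/8)^2 .
\]
Since $a\beta<1$, the two bounds for $\gamma_{i_j}$ combine to
\[
\gamma_{i_j}\le R'^{\,1-a\beta}\bigl(4Q'/h'\bigr)^{a\beta}x_j^\beta .
\]
Apply Lemma \ref{lem:graded} at $z=0$ with $P=-L/4$ and $\Lambda=LR'^{\,1-a\beta}(4Q'/h')^{a\beta}$. This gives
\[
\frac L4-1\le\frac{12}{c}\bigl(\Lambda+3NLx_q^{-\beta}\bigr)n^{-a\beta} .
\]
The contribution of the term with $N$ tends to zero by the choice of $\beta$. Hence $R'^{\,1/\beta-a}Q'^{\,a}\ge n^{a-o(1)}$. As $R'$ is bounded by a fixed power of $n$ and $\beta$ can be taken arbitrarily close to $1/2$, \eqref{eq:power} follows.

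For the converse take the Chebyshev residual polynomial for the interval $[\lambda_n/2,2\lambda_m]$, of a degree $k=O((n/m)^{a/2}\log n)$ for which it is at most $\epsilon$ there. On $[0,2]$ it is at most $(4\kappa)^k\le\epsilon^{-k}$ in modulus. So \eqref{eq:feasible} holds with $m_i=k+1$ for $i<m$ and $m_i=0$ for $i\ge m$.
\end{proof}

\begin{remark}
\underline{Influence of the pipeline length.} Multiplying the last polynomial by $\prod_{i<m}(1-x/\lambda_i)$, as in \cite{AL86}, shows that exact CG needs only $O(n^{a/(a+2)}\log n)$ iterations on this spectrum. Consider a scheme that attains $\sqrt\epsilon$ with $k=n^{a/(a+2)+o(1)}$ products and $Q=O(k^2)$ words, which allows all dot products among its vectors. Then \eqref{eq:power} gives $R\ge k^{1-o(1)}$. By Remark \ref{rem:pipeline}, such a scheme can only have a pipeline of length $n^{o(1)}$.
\end{remark}

\subsection{Matrices on which deep pipelines gain only a constant factor}

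\begin{theorem}\label{thm:hard}
For every $0<\delta<1/2$ there are constants $c_\delta,C_\delta>0$ with the following property. Let $\kappa\ge2$ and $\epsilon\le\kappa^{-10}$, and let $k_0$ be an integer with $C_\delta L^4\le k_0\le\kappa^{\delta/4}$. Then there is an SPD matrix $A$ with norm one, condition number $\kappa$ and order $n\le\kappa^2/4$ such that:
\begin{enumerate}
\item[(i)] for every real matrix $E$ with $\|E\|\le1/(10\kappa)$, some residual polynomial $p$ of degree at most $k_0$ satisfies $\|p(A+E)\|\le\epsilon^{3/2}$;
\item[(ii)] every $(k,R,Q)$-scheme at precision $\epsilon$ that attains $\sqrt\epsilon$ with $k\le\kappa^{1/2-\delta}$ and $Q\le\kappa$ has
\[
R\ge c_\delta\,k_0\,\frac{\log\kappa}{\log(1/\epsilon)} ;
\]
\item[(iii)] a triple $(k_0,R,k_0^2)$ with $R=O(k_0\log\kappa/\log(1/\epsilon))$ is $\epsilon$-feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
By enlarging $C_\delta$ we may assume that $\kappa$ and $k_0/L^4$ are as large as needed in terms of $\delta$. Put
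\[
\beta=\frac12-\frac\delta4,\qquad x_0=\kappa^{\delta-1},\qquad s=\frac{k_0}{8L}\ge2,\qquad
\alpha=\frac{s^2}{\kappa},\qquad S=[1/\kappa,\alpha] .
\]
Then $x_0/\alpha\ge\kappa^{\delta/2}$. The spectrum of $A$ has two parts. The \emph{outliers} are simple eigenvalues $x_0<\dots<x_q=1$ in geometric progression with ratio at most $1+h$, where $h$ is given by \eqref{eq:h}. We can take $q=O(L/h)$, so that $q+1\le k_0/2$. The \emph{bulk} consists of the affine images in $S$ of the points $\cos(j\pi/J)$, $0\le j\le J=\lceil\sqrt\kappa\rceil$, each with multiplicity $\lceil16\kappa\rceil$. Thus $n\le\kappa^2/4$ and $\epsilon\le(4n)^{-5}$.

Let $g$ be the Green function of $\mathbb{C}\setminus S$ with pole at infinity \cite{Ran95}. Its level curves are the ellipses whose foci are the endpoints of $S$. As the capacity of $S$ is at most $\alpha/4$,
\begin{equation}\label{eq:green}
\frac2s\le g(0)=\log\frac{s+1}{s-1}\le\frac3s,\qquad
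g(z)\ge\log\frac{4(x_0-\alpha)}{\alpha}\ge\frac\delta2\log\kappa\quad\text{for }|z|=x_0 .
\end{equation}

(i) The ellipse $\mathcal C=\{g=g(0)/2\}$ lies in the disc $|z|\le2\alpha$. Its distance from $S$ is
\[
\frac1\kappa\cdot\frac{\cosh(g(0)/2)-1}{\cosh g(0)-1}=\frac{1}{2\kappa\,(\cosh(g(0)/2)+1)}\ge\frac1{5\kappa}.
\]
The Chebyshev residual polynomial $p_C$ for $S$ of degree $d=\lceil k_0/4\rceil\ge2sL$ satisfies $|p_C|\le2e^{-dg(0)/2}\le2\epsilon^2$ on and inside $\mathcal C$.

For $0\le t\le1$ the resolvent of $A+tE$ has norm at most $10\kappa$ on $\mathcal C$. Hence exactly $q+1$ eigenvalues $\tilde x_j$ of $A+E$, counted with algebraic multiplicity, lie outside $\mathcal C$. Each is within $\|E\|$ of an outlier, so $|\tilde x_j|\ge x_0/2$. The real polynomial $\chi(z)=\prod_j(1-z/\tilde x_j)$ annihilates the corresponding invariant subspace, and $|\chi|\le(1+4\alpha/x_0)^{k_0}\le2$ on $\mathcal C$. The product $p=\chi p_C$ has degree at most $k_0$, and
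\[
\|p(A+E)\|=\Bigl\|\frac1{2\pi\ii}\oint_{\mathcal C}p(z)\,(zI-A-E)^{-1}dz\Bigr\|\le40\kappa\epsilon^2\le\epsilon^{3/2}.
\]

(ii) Let $p$ satisfy \eqref{eq:quarter} and have real zeros. Its degree is at most $N=k+1\le2\kappa^{1/2-\delta}\le J/\pi$. Since $\sum_i\gamma_i\le2\kappa$, each bulk eigenvalue has a copy with $\gamma_i\le1/8$, and so $|p|\le\epsilon^{1/8}$ at all bulk eigenvalues. By Bernstein's inequality for the derivative of a trigonometric polynomial,
\[
\max_S|p|\le\frac{\epsilon^{1/8}}{1-N\pi/(2J)}\le2\epsilon^{1/8}\le\epsilon^{1/9}.
\]
Next apply Lemma \ref{lem:graded} to the outliers, with $P=(5R+6)L$ and $\Lambda=0$. Because $Nx_0^\beta\le2\kappa^{-\delta/4}$, it gives $\log|p(z)|\le(5R+7)L$ for $|z|\le x_0$.

The subharmonic function $\log|p|+L/9$ is thus at most $0$ on $S$ and at most $(5R+8)L$ on the circle $|z|=x_0$. By \eqref{eq:green} and the maximum principle it is bounded by $(5R+8)L\,g(z)/(\frac\delta2\log\kappa)$ in the region between them. At $z=0$ this reads
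\[
\frac L9\le(5R+8)L\,\frac{6}{s\,\delta\log\kappa},\qquad\text{that is,}\qquad
5R+8\ge\frac{\delta}{432}\,k_0\,\frac{\log\kappa}{L} .
\]
The right side is at least $16$ for large $C_\delta$, and (ii) follows.

(iii) The intervals $I_i(\epsilon)$ around the bulk eigenvalues lie inside $\mathcal C$, where $|p_C|\le\epsilon$. On $[0,2]$ we have $|p_C|\le(2\kappa)^d$. So \eqref{eq:feasible} holds for $p_C$ with $m_i=0$ on the bulk and $m_i=1+\lceil d\log(2\kappa)/L\rceil\le k_0$ for the outliers.
\end{proof}

\begin{remark}
\underline{Interpreting the bound.} Let $\epsilon=\kappa^{-10}$ and let one reduction take as long as $\ell$ products. By (i) with $E=0$, exact CG has a residual of norm at most $\sqrt\kappa\,\epsilon^{3/2}\le\epsilon$ after $k_0$ steps. In exact arithmetic p($\ell$)-CG therefore needs the time $k_0+O(\ell)$. GMRES with admissible product errors and exact orthogonalization is exact GMRES for a matrix $A+E$ with $\|E\|\le\sqrt{k_0}\,\epsilon$ \cite{SS03}. By (i) its true residual after $k_0$ steps is at most $\epsilon^{3/2}+3\kappa\sqrt{k_0}\,\epsilon\le\sqrt\epsilon$, and with blocking reductions it takes the time $O(k_0\ell)$. By (ii) and Remark \ref{rem:pipeline}, every pipelined scheme that attains $\sqrt\epsilon$ with $Q\le\kappa$ needs at least the time
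\[
\min\bigl\{\kappa^{1/2-\delta},\ c_\delta\,k_0\ell/10\bigr\}.
\]
It is thus either nearly as slow as Chebyshev iteration or within a constant factor of blocking GMRES. No choice of shifts, recurrences or replacement steps changes this, and neither does a second product per iteration. The obstruction comes from the spectrum. When a Chebyshev polynomial for $[1/\kappa,1]$ is already nearly optimal, one can take all $m_i=0$, and Theorem \ref{thm:main} puts no limit on $\ell$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

In exact arithmetic a solver that knows the spectrum needs no global reduction to apply the best residual polynomial. With inexact products this polynomial may amplify the local errors, and reductions are the only way to observe and remove the amplified components. We have shown that the resulting cost is determined by the size of one polynomial near the eigenvalues. Its largest growth exponent gives the number of reductions, and the sum of its growth exponents gives the number of reduced words. Up to the losses stated in Theorem \ref{thm:main}, no scheme makes better use of global communication than a Richardson iteration with scheduled deflation. The conflict between accuracy and pipeline length that was observed for p($\ell$)-CG is therefore, on suitable matrices, shared by all schemes.

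The analysis has several limits. The lower bounds concern guarantees under the normwise error model. They do not assert that a particular rounding mode produces the errors used in the proof, and they do not cover methods that act on individual vector entries or change the preconditioner. The upper bound does not count the computation of the eigenpairs and of the polynomial, so the cost of a single solve without any prior knowledge of $A$ is only bounded from below. We do not know whether the factor $\log k$ in the word length and the additive term $k$ in the number of words can be removed. A corresponding characterization for nonnormal matrices is also open.

\end{document}
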